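\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\uu}{\mathrm{u}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Lock-in EP at Scale:\\ An Error Floor for In-Situ Training of Oscillatory Hardware}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In-situ training is meant to let large analog networks absorb the variability of their devices. We prove that in networks of phase oscillators, this variability itself limits the accuracy of equilibrium propagation (EP) and its lock-in variant (LIEP). Take a layered network with a hidden layer, comparable layer widths and arbitrary trained weights of bounded norm, and add Gaussian variability of any fixed size to its weights and biases. As the number $N$ of oscillators grows, the gradient error stays above a positive floor for every probe duration up to $N^{1/10}$. Whichever stable equilibrium the hardware selects, the measured gradient fails to integrate to the loss. If the hardware always finds the ground state, the error has a definite sign and survives averaging over any dataset with a random codebook. Weak feedback and slightly soft amplitudes leave the floor in place, while sufficiently soft amplitudes remove it. In a solvable narrow-output limit we bound the missed fraction of the response explicitly, and show that it can approach $100\%$ even for an infinitely slow probe.
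\end{abstract}

\section{Introduction}

An analog chip never realizes exactly the parameters it was designed to hold, which is a strong reason to train it in place. Equilibrium propagation (EP) does this by nudging the outputs of a physical network and reading gradients from the response \cite{SB}. Coupled phase oscillators are an attractive substrate for EP \cite{WWM,WWM2,Ahmadi}. Tammali and Olin-Ammentorp recently introduced lock-in EP (LIEP) for such networks \cite{LIEP}. As in earlier frequency-domain methods \cite{LZ,Anisetti}, the nudge oscillates and the gradient is demodulated. They show that the error is $O((\omega_p/\kappa)^2)$ for a weak probe of frequency $\omega_p$ and a network with relaxation rate $\kappa$, and they propose LIEP as a route to large oscillatory systems which correct their own device errors.

This guarantee, like other gradient identities for EP \cite{SB,Ahmadi,Bosch}, concerns one non-degenerate equilibrium of one fixed network. It leaves open whether a slow probe stays accurate as the network grows. Oscillator networks can be multistable, as Wang, Wanjura and Marquardt observed in simulations \cite{WWM}, and pathwise derivatives are known to miss discontinuities \cite{Suh}. One might still hope to avoid the problem by design, using well-trained weights, weak feedback \cite{XS,SM}, or a slight softening of the unit projection \cite{LIEP}.

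In this work, we show that none of these choices suffices. Any fixed amount of variability produces an error floor in a sufficiently wide network, for all nominal weights of bounded norm and all rules for selecting an equilibrium. The proof sets two facts against each other. Variability in the weights places a ceiling on the mean-square response of the oscillators to their own drives. However, a phase cannot follow a planar drive with a square-integrable response, so part of its motion must go unmeasured.

The closest earlier ideas come from spin glasses, where the response within a state differs from the equilibrium response \cite{Parisi}. Replica and cavity calculations predict that the XY model with centered Gaussian couplings is glassy at zero temperature in every random field, because a single-site mean-square response diverges \cite{SY,Franz}. That calculation motivated our argument. To our knowledge, no rigorous counterpart covered arbitrary nominal couplings or arbitrary equilibria, and no such error floor was known for EP. Our ceiling adapts the $L^2$ bound for Dyson equations of Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK}, which we make uniform over all equilibria. Our rigidity lemma is a robust relative of results on the eikonal equation \cite{JOP,Ignat}.

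We first express LIEP as a linear response and outline the mechanism. We then state the error floor, bound its size in a solvable limit, and identify a regime in which it disappears. Complete proofs are given in the supplementary sections.

\section{Derivation}

\subsection{Lock-in EP as a Linear Response}

We use the network of \cite{LIEP}, including the biases and the soft projection of its supplementary proofs. An input $x$ is clamped below $L$ layers of widths $d_1,\dots,d_L$. We write $N=\sum_\ell d_\ell$ and $d=d_L$, and identify $\C$ with $\R^2$.

The real weights $W_2,\dots,W_L$ and their transposes form a symmetric $N\times N$ matrix $J$, which acts on $\R^{2N}$ as $J\otimes I_2$. The biases $b$ and the input form an external drive $f=b+(W_1x,0,\dots,0)$. The state settles according to
\begin{equation}\label{eq:settle}
\dot z_i=-z_i+\uu_s(D_i),\qquad D=Jz+f,\qquad \uu_s(g)=\frac{g}{\sqrt{|g|^2+s^2}} .
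\end{equation}
The \emph{softness} $s=0$ gives pure phase oscillators. The associated energy is
\begin{equation}\label{eq:energy}
E(z)=-\tfrac12\,z\cdot Jz-f\cdot z-s\sum_i\sqrt{1-|z_i|^2},
\end{equation}
defined on the torus $\T^N$ for $s=0$ and on $\{|z_i|\le1\}$ for $s>0$. Its last term follows Hopfield's construction for graded neurons \cite{Hopfield}. A global minimizer of $E$ is a \emph{ground state}.

An \emph{equilibrium} satisfies $D_i=\mu_iz_i$ with $\mu_i=\sqrt{|D_i|^2+s^2}>0$. Let $B$ be the positive semidefinite block-diagonal matrix for which $B_i^2$ is the Jacobian of $\uu_s$ at $D_i$, and set
\begin{equation}
M=I-BJB .
\end{equation}
A small change $\delta f$ of the drive moves the state by $\delta z=Bw$, where $\dot w=-Mw+B\,\delta f$. The equilibrium is \emph{stable} if $M\succeq0$, and its relaxation rate $\kappa$ is the smallest eigenvalue of $M$. Reversing the sign of alternate layers turns $BJB$ into $-BJB$, so a stable equilibrium also has $M\preceq2I$.

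The loss for a target $y\in\T^d$ is $\mathcal L=1-y\cdot z_{\out}/d$, and a nudge $\beta$ adds $\beta y/d$ to the output drive. For a bias, the Hebbian term of EP is the state itself. At small nudge amplitude, the estimated gradient with respect to the output biases is therefore
\begin{equation}\label{eq:estimate}
\boxed{\;\hat g=-\frac1d\,\chi_{\out}\,y,\qquad \chi=B\,\phi(M)\,B,\;}
\end{equation}
where $\chi_{\out}$ is the output block of the \emph{measured response} $\chi$. Solving the linear equation mode by mode gives
\begin{equation}\label{eq:filters}
\phi(\lambda)=\frac{\lambda}{\lambda^2+\omega_p^2}\quad\text{for LIEP},\qquad
\phi(\lambda)=\frac{1-e^{-\lambda T}}{\lambda}\quad\text{for EP nudged for a time }T .
\end{equation}
To treat these together, we call any Borel function with
\begin{equation}\label{eq:protocol}
\lambda/5\le\phi(\lambda)\le\min\{1/\lambda,\,T\},\qquad 0\le\lambda\le2,
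\end{equation}
a \emph{protocol of duration $T$}. Both functions in \eqref{eq:filters} qualify when $T\ge1$, with $T=1/\omega_p$ for LIEP. An infinitely slow probe has $\phi(\lambda)=1/\lambda$.

A \emph{selection rule} is a Borel map $f\mapsto z^\circ(f)$ which returns a stable equilibrium for almost every $f$. It may depend on the weights, the input and a frozen random seed. This covers the ground state, as well as any settling procedure which starts from a feedforward pass or from random phases and ends at a stable equilibrium.

\subsection{Device Variability}

Fix a number $K\ge2$, as large as we wish. We make three assumptions.
\begin{enumerate}
\item[(A1)] \textbf{Comparable widths:} $L\ge2$, and $d_\ell\ge N/K$ for $1\le\ell\le L$.
\item[(A2)] \textbf{Weight variability:} $W_\ell=\bar W_\ell+\sigma_\ell N^{-1/2}\,\Xi_\ell$ for $\ell\ge2$. The nominal weights are arbitrary with $\|\bar W_\ell\|\le K$, the entries of the $\Xi_\ell$ are independent standard Gaussians, and $1/K\le\sigma_\ell\le K$.
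\item[(A3)] \textbf{Bias variability:} $f_i=\bar f_i+\tau_i\xi_i$. The nominal drive, which contains the input, is arbitrary with $\|\bar f\|\le K\sqrt N$. The $\xi_i$ are independent standard Gaussians in $\R^2$, independent of the weights, and $1/K\le\tau_i\le K$.
\end{enumerate}
These include random initialization, a trained network under Gaussian impairment, and any fixed weakening of the feedback by rescaling the layers.

\subsection{Origin of the Floor}

An uncoupled oscillator has the state $f_i/|f_i|$ and a response of size $1/|f_i|$. In the plane this response is integrable, and it accounts for all changes of the phase. Its square is not integrable.

Random couplings forbid such a large response, because part of each oscillator's motion is reflected back by the adjacent layers. We will show that with high probability, every stable equilibrium satisfies
\begin{equation}\label{eq:ceiling}
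\frac1N\sum_i\|\chi_{ii}\|_F^2\le C,
\end{equation}
where $\chi_{ii}$ is a $2\times2$ diagonal block and $C$ does not grow as the probe slows.

Now suppose that $\chi_{kk}$ were the true derivative of the phase $z_k$ with respect to its drive. As $\chi_{kk}$ is positive semidefinite, $z_k$ would be the gradient of a convex function on the plane with slope one everywhere. Such a function either is affine or has a corner, and \eqref{eq:ceiling} excludes corners. The oscillator would thus ignore its drive, although its measured response is nonzero. The rest of the paper makes this contradiction uniform in $N$.

\section{Results}

\subsection{The Error Floor}

Given the weights, define the true response of the mean output, and the part of it which the probe misses, by
\begin{equation}
R=\frac{\partial\,\E_\xi\, z^\circ_{\out}}{\partial\bar f_{\out}},\qquad \Pi=R-\E_\xi\,\chi_{\out}.
\end{equation}
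The gradient of the mean loss is $-Ry/d$, so the mean of $\hat g$ differs from it by $\Pi y/d$.

\begin{theorem}[Error floor]\label{thm:main}
For every $K$ there are $c,s_0>0$ and $N_0$ with the following property. Assume (A1)--(A3) and $N\ge N_0$. With probability at least $1-e^{-cN}$ over the weights, both statements below hold for every nominal drive, every softness $0\le s\le s_0$, and every protocol of duration $T\le N^{1/10}$.
\begin{enumerate}
\item[(a)] \emph{Every selection rule.} Obtain $f'$ from $f$ by redrawing $\xi_k$ for one uniformly chosen output $k$. Let $f_\theta=f+\theta(f'-f)$, and draw $y$ uniformly from $\T^d$. Then with probability at least $c$,
\begin{equation}\label{eq:path}
\Big|\mathcal L(f')-\mathcal L(f)-\int_0^1\hat g(f_\theta)\cdot(f'-f)_{\out}\,\dd\theta\Big|\ge\frac cd .
\end{equation}
\item[(b)] \emph{Ground state.} If $z^\circ$ is the ground state, then
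\begin{equation}
\Pi\succeq0,\qquad \tr\Pi\ge c\,d,\qquad \|\Pi\|_F\ge c\,\|R\|_F .
\end{equation}
\end{enumerate}
\end{theorem}

One output contributes at most $2/d$ to the loss, so the discrepancy in \eqref{eq:path} is a fixed fraction of that contribution's range. Part (b) shows that even ideal annealing hardware underestimates its response. The theorem also holds for the ordinary Kuramoto dynamics of \cite{WWM} (Remark~\ref{rem:kuramoto}).

Since the error in (b) has a definite sign, it cannot cancel between inputs.

\begin{corollary}[Averaging over data]\label{cor:data}
In the setting of Theorem~\ref{thm:main}(b), draw labeled inputs, independently of $\xi$, from any distribution with finitely many classes whose inputs all satisfy (A3). Give the classes independent uniform codes in $\T^d$, and let $\mathcal R$ be the loss averaged over inputs and $\xi$. For a constant $c>0$ depending only on $K$, its gradient with respect to the output biases satisfies
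\[
\E_{\mathrm{codes}}\big\|\E_{x,\xi}\,\hat g-\nabla\mathcal R\big\|^2\ \ge\ c\;\E_{\mathrm{codes}}\|\nabla\mathcal R\|^2\ >\ 0 .
\]
\end{corollary}

\subsection{Adiabatic Regime}

Theorem~\ref{thm:main} is consistent with the fixed-network guarantee of \cite{LIEP}. It shows that a wide network cannot maintain a continuous branch of equilibria with a fixed relaxation rate.

\begin{corollary}[No uniform adiabatic branch]\label{cor:branch}
In the setting of Theorem~\ref{thm:main}(a), with probability at least $c$, the path $\theta\mapsto z^\circ(f_\theta)$ is discontinuous or contains an equilibrium with $\kappa<N^{-1/20}$.
\end{corollary}

This failure is distinct from the vanishing drives identified in \cite{LIEP}. In fact, the $\mu_i$ stay uniformly away from zero at every stable equilibrium (Lemma~\ref{lem:floor}), so monitoring the drives will not reveal it.

\subsection{Size of the Error}

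The constant in Theorem~\ref{thm:main} must cover every nominal network, and we do not compute it. To see how large the error can be, we turn to the family in the width sweep of \cite{LIEP}, where the hidden layer grows and the output layer stays fixed.

Let $L=2$, $s=0$ and $d_1=n$, with $d$ fixed. Give $W_1$ and $W_2$ independent centered Gaussian entries of variances $1/d_0$ and $\sigma^2/n$. The hidden layer has no bias, and the output biases are independent $\mathcal N(0,\tau^2I_2)$, with $\sigma,\tau>0$. Fix an input $x\in\T^{d_0}$ whose \emph{coherence} $\varrho=|d_0^{-1}\sum_jx_j^2|$, computed in $\C$, lies in $(0,1)$. Define
\begin{equation}\label{eq:av}
a=\frac{\sigma^2}{\sqrt\pi}\int_0^\pi\frac{\cos\vartheta\,\dd\vartheta}{\sqrt{1-\varrho\cos\vartheta}},
\qquad
v=\tau^2+\frac{\sigma^2\sqrt{1+\varrho}}{\sqrt{1+\varrho}+\sqrt{1-\varrho}} .
\end{equation}
Let $R_\perp$ and $\Pi_\perp$ be the diagonal entries of $R$ and $\Pi$ for one output, averaged over the weights, in the direction of the minor axis of $\sum_jx_jx_j^\top$.

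\begin{theorem}[Explicit error]\label{thm:size}
For the ground state and any probe with $0\le\phi(\lambda)\le1/\lambda$, including the infinitely slow one,
\[
\liminf_{n\to\infty}\frac{\Pi_\perp}{R_\perp}\ \ge\ \E\sqrt{\big(1-vZ^2/a^2\big)_+},\qquad Z\sim\mathcal N(0,1).
\]
The right side exceeds $0.23$ for $\sigma=1$, $\tau=0.1$ and $\varrho=0.6$, and it tends to $1$ as $\varrho\to1$.
\end{theorem}

\subsection{Recovery by Soft Amplitudes}

The floor is a consequence of the rigid amplitude. It vanishes once the softness is large enough to make settling a contraction, a regime already noted in \cite{LIEP}.

\begin{proposition}\label{prop:soft}
Let $s>\|J\|$ and $\kappa_0=1-\|J\|/s$. Then the equilibrium is unique and smooth in $f$, and at every width LIEP satisfies $0\preceq\Pi\preceq(\omega_p/\kappa_0)^2R$.
\end{proposition}
\begin{proof}
Since $B^2\preceq I/s$, the map $z\mapsto\uu_s(Jz+f)$ is a contraction and $M\succeq\kappa_0I$. Implicit differentiation gives $\nabla z^\circ=BM^{-1}B$. For $\lambda\ge\kappa_0$ we have $0\le1/\lambda-\phi(\lambda)\le(\omega_p/\kappa_0)^2/\lambda$, and averaging over $\xi$ gives the claim.
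\end{proof}

\section{Discussion}

For phase oscillators, the adiabatic limit is not uniform in the size of the network: no fixed probe frequency brings the error below the floor at all widths. For sufficiently soft oscillators, one frequency serves every width. The amplitude stiffness of a device thus matters for its trainability, even when only its phase is read out. Four limitations of our results should be noted.

One is quantitative. The constants $c$ and $s_0$ come from a compactness argument, and they may be very small when the variability is weak. The explicit numbers of Theorem~\ref{thm:size} belong to a separate, narrow-output regime.

Secondly, Theorem~\ref{thm:main} covers durations up to $N^{1/10}$, and we have not optimized this exponent. Whether its floor persists for an infinitely slow probe is open.

Thirdly, the signed error is proved only for the ground state. For other rules we prove that the measured gradient does not integrate to the loss, but we do not exclude cancellation after averaging over restarts, as is done in \cite{WWM}.

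Lastly, our results concern the accuracy of small-amplitude gradient estimates, with the output biases as the witness and with nominal weights chosen before the variability is drawn. An inexact gradient can still be useful, and we do not claim that training must fail.

\section{Conclusion}

We proved that Gaussian device variability imposes an error floor on EP and LIEP in wide networks of phase oscillators, whatever their nominal weights and whichever equilibrium they select. The floor arises because a phase needs a response which random couplings cannot support. It survives a slight softening of the oscillators and disappears when they are soft enough.

\section{Methods}

No simulations are used. Besides Gaussian integration by parts and Sard's theorem, we rely on the following standard facts \cite{BLM,EG}.
\begin{itemize}
\item An $A$-Lipschitz real function $\Phi$ of a standard Gaussian vector has variance at most $A^2$, and $\Pr[\Phi>\E\Phi+u]\le e^{-u^2/(2A^2)}$.
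\item An $m\times n$ standard Gaussian matrix has expected norm at most $\sqrt m+\sqrt n$.
\item A finite convex function on $\R^n$ is differentiable almost everywhere, and is $C^1$ if it is differentiable everywhere. Its distributional Hessian is a positive semidefinite matrix-valued measure.
\end{itemize}

\paragraph{Supplementary information.} Supplementary Proof A establishes Theorem~\ref{thm:main} and its corollaries. Supplementary Proof B establishes Theorem~\ref{thm:size}.

\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Supplementary Proof A: Full Derivation of the Error Floor}

We first show that stable equilibria have well-spread phases and no small drives (\ref{app:spread}). We then prove the ceiling (\ref{app:ceiling}) and the planar rigidity lemma (\ref{app:rigid}), and combine them (\ref{app:any} and \ref{app:ground}).

\subsection{Setting and Notation}

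Throughout, $C$ and $c$ are positive constants depending only on $K$, and $N$ is large in terms of $K$. We decrease $s_0\le1$ several times, and no other constant depends on it. Subscripts $ij$ on a $2N\times2N$ matrix denote $2\times2$ blocks, while $J_{ij}$ is a scalar.

At an equilibrium, choose orthonormal vectors $n_i,t_i$ with $z_i=|z_i|n_i$. Then
\begin{equation}\label{eq:B}
B_i^2=\frac{1}{\mu_i}\,t_it_i^\top+\frac{s^2}{\mu_i^3}\,n_in_i^\top,\qquad 1-|z_i|^2=\frac{s^2}{\mu_i^2}.
\end{equation}
Since $M_{ii}=I_2$, the lower bound in \eqref{eq:protocol} gives, at any stable equilibrium,
\begin{equation}\label{eq:lower}
\chi\succeq0,\qquad \tr\chi_{ii}\ge\frac1{5\mu_i}.
\end{equation}

We will impose three events on the weights, each of probability at least $1-e^{-cN}$. The first is
\[
\text{(W1)}\qquad \|J\|\le8K,
\]
which holds when $\|\Xi_\ell\|\le3\sqrt N$ for all $\ell$. On (W1), whenever $\|\xi\|\le3\sqrt N$, every equilibrium satisfies
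\begin{equation}\label{eq:mu}
\Big(\sum_i\mu_i^2\Big)^{1/2}\le\|Jz\|+\|f\|+s\sqrt N\le13K\sqrt N .
\end{equation}

\subsection{Spread Phases and Drive Separation}\label{app:spread}

Given $\delta>0$, call an equilibrium \emph{regular} if it satisfies \eqref{eq:mu} and the following condition. For every layer and all unit vectors $e,e'\in\R^2$, at least $\delta^2N$ oscillators $j$ of that layer have
\begin{equation}\label{eq:spread}
|e\cdot t_j|\ge\delta\quad\text{and}\quad|e'\cdot t_j|\ge\delta .
\end{equation}

\begin{lemma}[Spread phases]\label{lem:spread}
There is $\delta=\delta(K)\in(0,1/K)$ with the following property. Fix weights satisfying (W1), a nominal drive and an oscillator $k$. There is an event $\mathcal A_k$, depending only on $\xi_{-k}=(\xi_i)_{i\ne k}$ and of probability at least $1-e^{-cN}$, on which the following holds for all $|\xi_k|\le\sqrt N$. Every equilibrium satisfies \eqref{eq:mu}, and every equilibrium with $\min_i|z_i|\ge1-\delta$ is regular.
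\end{lemma}
\begin{proof}
We include $\|\xi_{-k}\|\le2\sqrt N$ in $\mathcal A_k$, which gives \eqref{eq:mu}. Let $\mathcal N$ be a $\delta$-net of the circle with at most $5/\delta$ points. Let $\mathcal Z$ consist of the configurations $z'\in\T^N$ whose entries in some layer lie in $\{\pm e,\pm e'\}$ for some $e,e'\in\mathcal N$, and whose other entries lie in $\mathcal N$. Then
\[
|\mathcal Z|\le K\,4^N(5/\delta)^{N-N/K+2}.
\]

Suppose an equilibrium $z$ has $\min_i|z_i|\ge1-\delta$ but is not regular. If $|e\cdot t_j|<\delta$, then $n_j$ is within $\sqrt2\,\delta$ of $\pm e$. Hence some $z'\in\mathcal Z$ has $|z_i-z_i'|\le4\delta$ for all but $\delta^2N$ oscillators, so $\|z-z'\|\le5\delta\sqrt N$.

Let $t_i'$ be a unit vector orthogonal to $z_i'$, and put $w_i=t_i'\cdot(Jz'+f)_i$. The equilibrium equation gives
\[
w_i=\mu_i\,t_i'\cdot(z_i-z_i')+t_i'\cdot\big(J(z'-z)\big)_i .
\]
By Cauchy--Schwarz, $\sum_i|w_i|\le C_0\delta N$ with $C_0=105K$.

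For a fixed $z'$, the $w_i$ with $i\ne k$ are independent Gaussians determined by $\xi_{-k}$, with densities at most $K/2$. Therefore
\[
\Pr\Big[\sum_{i\ne k}|w_i|\le C_0\delta N\Big]\le e^N\prod_{i\ne k}\E\, e^{-|w_i|/(C_0\delta)}\le e^N(KC_0\delta)^{N-1}.
\]
The union of these events over $\mathcal Z$ has probability at most $C^N\delta^{N/K-3}$, with $C$ independent of $\delta$. This is at most $e^{-N}$ for small $\delta$ and large $N$. We remove that union from $\mathcal A_k$.
\end{proof}

Fix this $\delta$. By \eqref{eq:mu}, there is a constant $\mu_+$ for which
\begin{equation}\label{eq:large}
\#\{i:\mu_i>\mu_+\}\le N\min\{\delta^2/2,\ 1/(10K)\}.
\end{equation}
At a regular equilibrium, let $S_\ell(e,e')$ be the set of oscillators in layer $\ell$ which satisfy both \eqref{eq:spread} and $\mu_j\le\mu_+$. It has at least $\delta^2N/2$ elements.

The second event on the weights is
\begin{center}
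(W2)\quad each row and column of $W_2,\dots,W_L$ has fewer than $\delta^2N/4$ entries of modulus below $c_1/\sqrt N$.
\end{center}
It fails with probability at most $2N\,2^N(Kc_1)^{\delta^2N/4}$, which is at most $e^{-N}$ for a small constant $c_1$.

\begin{lemma}[No small drives]\label{lem:floor}
Assume (W1), (W2) and $s\le s_0$. On $\mathcal A_k$, for all $|\xi_k|\le\sqrt N$, every stable equilibrium is regular. Every regular stable equilibrium has $\min_i\mu_i\ge\mu_-$ for a constant $\mu_->0$.
\end{lemma}
\begin{proof}
Stability gives $\|BJB\|\le1$. Applying $BJB$ to a vector supported on oscillator $i$ yields
\begin{equation}\label{eq:column}
\sum_jJ_{ij}^2\,|B_jB_iw|^2\le1\qquad\text{for every unit }w\in\R^2 .
\end{equation}
Sum this over an orthonormal pair $w$. Since $B_i^2\succeq s^2\mu_i^{-3}I_2$ and $\tr B_j^2\ge1/\mu_j$, we get $s^2\mu_i^{-3}\sum_jJ_{ij}^2/\mu_j\le2$. By (W2) and \eqref{eq:large}, at least $N/(2K)$ oscillators in a layer adjacent to $i$ have $J_{ij}^2\ge c_1^2/N$ and $\mu_j\le\mu_+$. Hence $\mu_i^3\ge cs^2$, and \eqref{eq:B} gives $1-|z_i|\le Cs^{2/3}\le\delta$ for small $s_0$. Lemma~\ref{lem:spread} now gives regularity.

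For the second claim, take $w=t_i$ in \eqref{eq:column}. Keep only the terms in $S_\ell(t_i,t_i)$, for a layer $\ell$ adjacent to $i$, and use (W2):
\[
\mu_i\ge\sum_j\frac{J_{ij}^2\,(t_i\cdot t_j)^2}{\mu_j}\ge\frac{\delta^4c_1^2}{4\mu_+}=:\mu_- .\qedhere
\]
\end{proof}

\subsection{A Ceiling on the Measured Response}\label{app:ceiling}

An equilibrium depends on the weights in a way that we cannot control, so we need an estimate which holds for all $B$ at once. Let $\mathcal B$ be the set of positive semidefinite block-diagonal matrices with $B^2\preceq I/\mu_-$. For $B\in\mathcal B$ and $N^{-1/9}\le\eta\le1$, define the complex symmetric $2N\times2N$ matrix
\[
G=B\,(I-BJB-\im\eta)^{-1}B .
\]
The imaginary unit here is unrelated to the oscillator phases. For a square matrix $X$ we write $\Real X=(X+X^*)/2$ and $\Imag X=(X-X^*)/(2\im)$.

\begin{lemma}[Loop gain]\label{lem:loop}
The following event, denoted (W3), has probability at least $1-e^{-cN}$. For all such $B$ and $\eta$, there are complex $2\times2$ matrices $m_i$ with
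\begin{equation}\label{eq:close}
\sum_i\|G_{ii}-m_i\|_F^2\le4N^{2/3},
\end{equation}
such that for any two adjacent layers $\ell,\ell'$,
\begin{equation}\label{eq:loop}
\Big(\frac1N\sum_{i\in\ell}\|m_i\|_F^2\Big)\;\min_{e,e'}\Big(\frac1N\sum_{j\in\ell'}|e^\top m_je'|^2\Big)\le2K^4,
\end{equation}
where the minimum is over unit vectors in $\R^2$.
\end{lemma}
\begin{proof}
First fix $\eta$ and a deterministic invertible $B\in\mathcal B$. Then $G=((1-\im\eta)B^{-2}-J)^{-1}$, $\|G\|\le C/\eta$ and $\Imag G\succeq0$. Put $\bar G=\E G$ and $m_i=\bar G_{ii}$, with expectations taken over the weights.

\emph{Step 1: concentration.} If $G'$ corresponds to other weights $J'$, then $G-G'=G(J-J')G'$. So in Frobenius norm, $G$ is a $C\eta^{-2}N^{-1/2}$-Lipschitz function of the entries of the $\Xi_\ell$. The same holds for
\[
\Phi=\Big(\sum_i\|G_{ii}-m_i\|_F^2\Big)^{1/2}.
\]
Each entry of $G$ has variance at most $C\eta^{-4}/N$, so $\E\Phi\le C\eta^{-2}\le CN^{2/9}$. Gaussian concentration then gives
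\begin{equation}\label{eq:tail}
\Pr[\Phi>N^{1/3}]\le\exp(-cN^{5/3}\eta^4)\le\exp(-cN^{11/9}).
\end{equation}

\emph{Step 2: Dyson equation.} Write $J=\bar J+X$ with $\bar J=\E J$, and let $v_{ij}\le K^2/N$ be the variance of $J_{ij}$. Integration by parts gives
\[
\E(XG)_{ik}=\sum_jv_{ij}\,\E\big[G_{jj}G_{ik}+G_{ji}G_{jk}\big].
\]
Let $\Sigma$ be block diagonal with blocks $\sum_jv_{ij}m_j$, which depend only on the layer of $i$. Then
\begin{equation}\label{eq:dyson}
\big((1-\im\eta)B^{-2}-\bar J-\Sigma\big)\bar G=I+\mathcal E,\qquad \mathcal E=\E\big[(V+V')G\big].
\end{equation}
Here $V$ is block diagonal with blocks $\sum_jv_{ij}(G_{jj}-m_j)$, and $V'_{ij}=v_{ij}G_{ji}$. Since $\|V\|\le K^2\Phi/\sqrt N$ and $\|V'\|\le K^2\|G\|_F/N$,
\begin{equation}\label{eq:error}
\|\mathcal E\|\le C\eta^{-3}N^{-1/2}\le CN^{-1/18}\,\eta .
\end{equation}

\emph{Step 3: positivity.} Multiply \eqref{eq:dyson} on the left by $\bar G^*$ and take imaginary parts:
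\[
\Imag\bar G=\bar G^*(\eta B^{-2}+\Imag\Sigma)\bar G+\Imag(\bar G^*\mathcal E).
\]
Set $\zeta=\mu_-\eta/2$ and $Y=\zeta I+\Imag\Sigma$. The blocks $Y_\ell$ of $Y$ are real, symmetric and positive definite. We have $\eta B^{-2}\succeq2\zeta I$ and $\Imag(\bar G^*\mathcal E)\succeq-\zeta\bar G^*\bar G-\|\mathcal E\|^2I/(4\zeta)$. It follows that
\[
\Imag\bar G\succeq\bar G^*Y\bar G-\frac{\|\mathcal E\|^2}{4\zeta}I,
\qquad\text{and hence}\qquad
\Imag m_i\succeq m_i^*Y_\ell m_i-\frac{\|\mathcal E\|^2}{4\zeta}I_2\quad(i\in\ell).
\]

Let $v_*\in[K^{-2}/N,\,K^2/N]$ be the variance of the weights joining $\ell$ and $\ell'$. By definition $Y_{\ell'}\succeq\zeta I_2+v_*\sum_{i\in\ell}\Imag m_i$, and \eqref{eq:error} gives $K^2\|\mathcal E\|^2/(4\zeta)\le\zeta$. Applying this in both orders,
\[
Y_{\ell'}\succeq v_*\sum_{i\in\ell}m_i^*Y_\ell m_i,\qquad Y_\ell\succeq v_*\sum_{j\in\ell'}m_j^*Y_{\ell'}m_j .
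\]
Let $(\lambda_+,e)$ be a top eigenpair of $Y_{\ell'}$ and $(\lambda_-,e')$ a bottom eigenpair of $Y_\ell$. Take the trace of the first inequality and evaluate the second on $e'$:
\[
2\lambda_+\ge\lambda_-v_*\sum_{i\in\ell}\|m_i\|_F^2,\qquad \lambda_-\ge\lambda_+v_*\sum_{j\in\ell'}|e^\top m_je'|^2 .
\]
Their product gives \eqref{eq:loop}.

\emph{Step 4: uniformity.} The set of pairs $(B,\eta)$ has a $1/N$-net, in operator norm, consisting of at most $(CN)^{3N+1}$ pairs with $B$ invertible. By \eqref{eq:tail}, with probability at least $1-e^{-N}$, we have $\Phi\le N^{1/3}$ on the whole net. On (W1), moving to the nearest net point changes $G$ by at most $CN^{2/9-1}$ in operator norm, and thus by at most $1$ in Frobenius norm. We use the $m_i$ of that net point.
\end{proof}

\begin{proposition}[Ceiling]\label{prop:ceiling}
There is a constant $C_1$ such that on (W1)--(W3), for $s\le s_0$ and $T\le N^{1/10}$, every regular stable equilibrium satisfies $\sum_i\|\chi_{ii}\|_F^2\le C_1N$.
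\end{proposition}
\begin{proof}
By Lemma~\ref{lem:floor}, $B\in\mathcal B$. For $N^{-1/9}\le\eta\le1$ define
\[
P=P_\eta=\Real G+\Imag G=B\psi(M)B,\qquad \psi(\lambda)=\frac{\lambda+\eta}{\lambda^2+\eta^2}.
\]
On $[0,2]$ we have $\tfrac12\le1/\max\{\lambda,\eta\}\le\psi(\lambda)\le2/(\lambda+\eta)$. In particular $0\preceq\chi\preceq P_\eta$ at $\eta=N^{-1/9}$, so it suffices to bound $P$. We claim that
\begin{equation}\label{eq:boot}
s\tr P\le N\quad\Longrightarrow\quad\sum_i\|P_{ii}\|_F^2\le C_1N .
\end{equation}

Write $P_j^{t}=t_j^\top P_{jj}t_j$ and $P_j^{n}=n_j^\top P_{jj}n_j$. By \eqref{eq:B},
\[
P_j^{t}\ge\frac1{2\mu_j},\qquad \sum_jP_j^{n}\le Cs^2\tr\psi(M).
\]
Considering $\lambda\ge\frac12$ and $\lambda<\frac12$ separately gives $\psi(\lambda)\le4+4(1-\lambda)^2\psi(\lambda)$. Hence
\[
\tr\psi(M)\le8N+4\tr(BJPJB)\le8N+C\tr P .
\]
The hypothesis of \eqref{eq:boot} therefore yields $\sum_jP_j^{n}\le CsN$. For small $s_0$, all but $\delta^2N/4$ oscillators then have $P_j^{n}\le\delta^4/(72\mu_+)$.

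For any layer $\ell'$ and unit vectors $e,e'$, at least $\delta^2N/4$ of these oscillators lie in $S_{\ell'}(e,e')$. Each of them has $P_j^n\le\delta^4P_j^t/36$, and so
\[
\sqrt2\,|e^\top G_{jj}e'|\ge|e^\top P_{jj}e'|\ge\delta^2P_j^{t}-2\sqrt{P_j^{t}P_j^{n}}-P_j^{n}\ge\frac{\delta^2}{4\mu_+}.
\]
By \eqref{eq:close}, the minimum in \eqref{eq:loop} is at least $c$. Every layer has a neighbor, so $\sum_i\|m_i\|_F^2\le CN$. Using \eqref{eq:close} again, with $\|P_{ii}\|_F\le\sqrt2\,\|G_{ii}\|_F$, proves \eqref{eq:boot}.

It remains to verify the hypothesis of \eqref{eq:boot}. Its conclusion implies $\tr P\le\sqrt{2C_1}\,N$, and at $\eta=1$ we have $\tr P\le4N/\mu_-$. Choose $s_0$ with $s_0\max\{\sqrt{2C_1},\,4/\mu_-\}\le\frac12$. The continuous function $\eta\mapsto s\tr P_\eta/N$ is then at most $\frac12$ at $\eta=1$ and takes no value in $(\frac12,1]$. It therefore stays at most $\frac12$ down to $\eta=N^{-1/9}$.
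\end{proof}

\subsection{Phase Rigidity}\label{app:rigid}

Let $\gamma$ denote the standard Gaussian measure on $\R^2$, or its density, and let $U_r$ be the centered disc of radius $r$. For a vector field $z$ and a matrix field $A$ on $U_r$, define
\[
\Delta(p,q)=z(q)-z(p)-\int_0^1A\big(p+\theta(q-p)\big)(q-p)\,\dd\theta .
\]

\begin{lemma}[Rigidity]\label{lem:rigid}
For all $\alpha_1,\alpha_2>0$ there is $r\ge3$ with the following property. Suppose $z$ and $A$ are Borel, $A$ is symmetric positive semidefinite, $1-1/r\le|z|\le1$ almost everywhere on $U_r$, and
\[
\int_{U_r}\tr A\,\dd\gamma\ge\alpha_1,\qquad\int_{U_r}\|A\|_F^2\,\dd\gamma\le\alpha_2 .
\]
Then the set of $(p,q)\in U_r^2$ with $|\Delta(p,q)|>1/r$ has $\gamma\otimes\gamma$-measure at least $1/r$.
\end{lemma}
\begin{proof}
Suppose there is a counterexample $(z_n,A_n)$ for each integer $r=n\ge3$, and extend it by zero outside $U_n$. Along a subsequence, $z_n\rightharpoonup z$ and $A_n\rightharpoonup A$ weakly in $L^2(\gamma)$. The limit $A$ is symmetric positive semidefinite, and $\int\tr A\,\dd\gamma\ge\alpha_1$. We will show that $A=0$.

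\emph{Step 1: $\nabla z=A$.} On bounded sets of $(p,h)$, the functions $\Delta_n(p,p+h)$ tend to zero in measure, and they are bounded in $L^2$ by Minkowski's inequality. They therefore tend to zero in $L^1$. Passing to the weak limit,
\[
z(p+h)-z(p)=\int_0^1A(p+\theta h)h\,\dd\theta\qquad\text{for almost all }(p,h).
\]
Integrating against a test function of $p$ and letting $h\to0$ gives $\nabla z=A$ in distributions.

\emph{Step 2: $|z|=1$.} Let $z_n^\epsilon$ be the average of $z_n$ over discs of radius $\epsilon\le1$. Averaging the definition of $\Delta_n$ over $|h|\le\epsilon$ shows that, on any bounded set $U$,
\[
\limsup_n\|z_n^\epsilon-z_n\|_{L^1(U)}=O(\epsilon).
\]
For fixed $\epsilon$, we have $z_n^\epsilon\to z^\epsilon$ pointwise and boundedly. Also $z^\epsilon\to z$ in $L^1(U)$ as $\epsilon\to0$. Hence $z_n\to z$ in $L^1(U)$, and $|z|=1$ almost everywhere. As $\nabla z$ is symmetric and positive semidefinite, $z=\nabla F$ for a convex Lipschitz function $F$ on $\R^2$.

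\emph{Step 3: $F$ has no corner.} Fix $p$, and let $\bar F(\epsilon)$ be the mean of $F$ on the circle of radius $\epsilon$ about $p$. By the divergence theorem,
\[
\bar F(\epsilon)-F(p)=\int_0^\epsilon\frac1{2\pi u}\Big(\int_{p+U_u}\tr A\Big)\dd u .
\]
By Cauchy--Schwarz, the inner integral is at most $\sqrt\pi\,u\,\|\tr A\|_{L^2(p+U_u)}=o(u)$. This is where dimension two is used. It follows that $\bar F(\epsilon)-F(p)=o(\epsilon)$.

If $F$ had two subgradients $w\pm e$ at $p$ with $e\ne0$, then $F(p+h)\ge F(p)+w\cdot h+|e\cdot h|$. This would give $\bar F(\epsilon)-F(p)\ge2|e|\epsilon/\pi$. So $F$ is differentiable everywhere, hence $C^1$, and $|\nabla F|\equiv1$.

\emph{Step 4: $F$ is affine.} Suppose $\nabla F$ takes two distinct values, with midpoint $w$. Then $|w|<1$, and averaging the two supporting planes shows that $F(p)-w\cdot p$ is bounded below. A minimizer $p_\epsilon$ of $F(p)-w\cdot p+\epsilon|p|^2$ thus has $\epsilon|p_\epsilon|^2=O(1)$. Consequently $\nabla F(p_\epsilon)=w-2\epsilon p_\epsilon\to w$, contradicting $|\nabla F|\equiv1$. Hence $\nabla F$ is constant and $A=0$.
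\end{proof}

\subsection{Arbitrary Selection Rules}\label{app:any}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix weights satisfying (W1)--(W3). These events do not involve the nominal drive, the softness, the protocol or the rule. Take $r$ from Lemma~\ref{lem:rigid} with
\[
\alpha_1=\frac1{10K\mu_+},\qquad\alpha_2=10K^3C_1,
\]
and decrease $s_0$ so that $s_0^2/\mu_-^2\le1/r$.

Choose the output $k$ uniformly and draw $\xi_{-k}$. Let $z(p)$ and $A(p)$ be the values of $z_k^\circ$ and $\tau_k\chi_{kk}$ at $\xi_k=p$. We check the three hypotheses of Lemma~\ref{lem:rigid}.

First, $\mathcal A_k$ has probability at least $0.9$. On this event, for almost every $p\in U_r$, the selected equilibrium is regular and $|z(p)|\ge1-1/r$, by Lemma~\ref{lem:floor} and \eqref{eq:B}.

Second, Proposition~\ref{prop:ceiling} and $d\ge N/K$ give
\[
\E\Big[1_{\mathcal A_k}\int_{U_r}\|A\|_F^2\,\dd\gamma\Big]\le\frac{K^2}d\,\E\Big[1_{\{z^\circ\text{ regular}\}}\sum_i\|\chi_{ii}\|_F^2\Big]\le K^3C_1 .
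\]
By Markov's inequality, the quantity in the first bracket exceeds $\alpha_2$ with probability at most $0.1$.

Third, \eqref{eq:large} shows that $\gamma\{p\in U_r:\mu_k\le\mu_+\}$ has mean at least $0.9(1-e^{-cN})-e^{-9/2}\ge0.8$. It is therefore at least $\frac12$ with probability at least $0.6$. In that case \eqref{eq:lower} gives $\int_{U_r}\tr A\,\dd\gamma\ge\alpha_1$.

Thus, with probability at least $0.4$, the event $\mathcal A_k$ holds and Lemma~\ref{lem:rigid} applies. Call such pairs $(k,\xi_{-k})$ \emph{good}. For each output $j$, set
\[
\Delta_j=z_j^\circ(f')-z_j^\circ(f)-\int_0^1\chi_{jk}(f_\theta)(f_k'-f_k)\,\dd\theta .
\]
Then $\Delta_k=\Delta(\xi_k,\xi_k')$, where $\xi_k'$ is the redrawn variable. With probability at least $0.4/r$,
\begin{equation}\label{eq:event}
\mathcal A_k\text{ holds},\qquad \xi_k,\xi_k'\in U_r,\qquad |\Delta_k|>1/r .
\end{equation}
On this event $\|\chi\|\le T/\mu_-$ along the segment, so all $\Delta_j$ are finite.

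By \eqref{eq:estimate}, the left side of \eqref{eq:path} equals $|\sum_jy_j\cdot\Delta_j|/d$, and the $\Delta_j$ do not depend on $y$. With probability $\frac23$ we have $|y_k\cdot\Delta_k|\ge|\Delta_k|/2$. For at least one of the two equally likely values $\pm y_k$, the whole sum is then at least as large in modulus. So the left side of \eqref{eq:path} exceeds $1/(2rd)$ with probability at least $0.4/(3r)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:branch}]
Use LIEP with $\omega_p=N^{-1/10}$, and work on the event \eqref{eq:event}. Suppose the path is continuous. Then it consists of equilibria with $\min_i\mu_i\ge\mu_-$. If also $\kappa\ge N^{-1/20}$ throughout, the implicit function theorem gives it the derivative $BM^{-1}B(f'-f)$. For $\lambda\ge N^{-1/20}$,
\[
|1/\lambda-\phi(\lambda)|\le\omega_p^2/\lambda^3\le N^{-1/20}.
\]
Hence $|\Delta_k|\le CN^{-1/20}$, which contradicts \eqref{eq:event}.
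\end{proof}

\subsection{The Ground State}\label{app:ground}

\begin{lemma}[The missed response is positive]\label{lem:ground}
For any weights and any $s\ge0$, the function $F(f)=-\min_zE(z)$ is convex and Lipschitz. On an open set $\Omega$ of full measure, the ground state is unique, it is an equilibrium with $M\succ0$, and $z^\circ=\nabla F$ is smooth with $\nabla z^\circ=BM^{-1}B$. Consequently, if $0\le\phi(\lambda)\le1/\lambda$, then $\nabla^2F-\chi\,\dd f$ is a positive semidefinite measure. The same holds for the corresponding diagonal block on almost every slice obtained by freezing some coordinates of $f$.
\end{lemma}
\begin{proof}
$F$ is a maximum of affine functions with bounded slopes, and each ground state is a subgradient of $F$. The ground state is therefore unique, and equals $\nabla F$, for almost every $f$.

For $s>0$, the last term of \eqref{eq:energy} forces a minimizer into the interior. There it is an equilibrium with Hessian $B^{-1}MB^{-1}$. For $s=0$, the energy depends on $z_i$ only through $-D_i\cdot z_i$, so a unique minimizer has $D_i\ne0$ and $z_i=D_i/|D_i|$. Its Hessian in the angles is congruent to the tangential block of $M$, and $M$ is the identity in the radial directions. In both cases $M\succeq0$.

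The equilibria at $f$ correspond to the preimages of $f$ under $D\mapsto D-J\uu_s(D)$. This map is smooth on its open domain and has Jacobian determinant $\det(I-JB^2)=\det M$. By Sard's theorem, $M$ is invertible at all equilibria for almost every $f$.

Let $\Omega$ be the set where the ground state is unique and has $M\succ0$. By compactness, the ground states at nearby drives are close to that ground state. The inverse function theorem then shows that $\Omega$ is open and that
\[
\nabla z^\circ=B^2(I-JB^2)^{-1}=BM^{-1}B\succeq\chi\quad\text{on }\Omega .
\]
The measure $\nabla^2F$ is positive semidefinite on the null set $\Omega^c$ as well, which proves the claim. Almost every slice meets $\Omega$ in an open set of full measure, and the same argument applies on it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
$\Pi$ is the integral of the Gaussian density of $f$ against the output block of $\nabla^2F-\chi\,\dd f$, so $\Pi\succeq0$.

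In the notation of \ref{app:any}, let $\nu=\nabla z-A\,\dd p$. By Lemma~\ref{lem:ground}, this is a positive semidefinite measure on $\R^2$, and
\begin{equation}\label{eq:slice}
\tau_k\tr\Pi_{kk}=\E_{\xi_{-k}}\int\gamma\,\dd(\tr\nu).
\end{equation}
For smooth fields, $\Delta(p,p+h)=\int_0^1\nu(p+\theta h)h\,\dd\theta$. Mollifying and passing to the limit gives
\[
\int_{\{p\,:\,p,\,p+h\in U_r\}}|\Delta(p,p+h)|\,\dd p\le|h|\,\tr\nu(U_{r+1}).
\]
Integrate this over $|h|\le2r$. For a good pair $(k,\xi_{-k})$, Lemma~\ref{lem:rigid} yields
\[
r^{-2}\le\iint_{U_r^2}|\Delta|\,\dd\gamma\,\dd\gamma\le C\tr\nu(U_{r+1})\le C\int\gamma\,\dd(\tr\nu).
\]
Good pairs have probability at least $0.4$, and all other pairs contribute nonnegatively to \eqref{eq:slice}. Summing over $k$ gives $\tr\Pi\ge cd$, and hence $\|\Pi\|_F^2\ge c^2d/2$.

Finally, the $k$th block column of $R$ is $\tau_k^{-1}\E[z^\circ_{\out}\xi_k^\top]$. Bessel's inequality gives $\|R\|_F^2\le K^2\,\E\|z_{\out}^\circ\|^2\le K^2d$.
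\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:data}]
Let class $j$ have probability $\pi_j$ and code $y^{(j)}$, and let $R^{(j)}$ and $\Pi^{(j)}$ be the averages of $R$ and $\Pi$ over its inputs. These still satisfy $\tr R^{(j)}\ge\tr\Pi^{(j)}\ge cd$ and $\|R^{(j)}\|_F^2\le K^2d$. The codes are independent and centered, with covariance $I/2$. The two mean squares in the corollary therefore equal
\[
\frac1{2d^2}\sum_j\pi_j^2\|\Pi^{(j)}\|_F^2\qquad\text{and}\qquad\frac1{2d^2}\sum_j\pi_j^2\|R^{(j)}\|_F^2,
\]
and we compare them term by term.
\end{proof}

\begin{remark}[Kuramoto dynamics]\label{rem:kuramoto}
Let $s=0$, and let the phases follow the gradient flow of $E$. In tangential coordinates the measured response is $\phi(H)$, where $H_{ij}=\mu_i1_{i=j}-J_{ij}\,t_i\cdot t_j$ and $\phi$ is either function in \eqref{eq:filters}, with $T\ge1$. The proof of Theorem~\ref{thm:main} used only three properties of $\chi$, and each holds up to a constant.

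First, $0\preceq\phi(H)\preceq H^{-1}$ when $H\succ0$. Second, let $\Lambda=\operatorname{diag}(\mu_i)\preceq H+8K$ and $\eta=N^{-1/9}$. Then $H+\eta\Lambda\preceq2(H+1/T)$, so
\[
\phi(H)\preceq2(H+1/T)^{-1}\preceq4(H+\eta\Lambda)^{-1}\preceq4P_\eta .
\]
Third, $\phi(\lambda)\ge\lambda/(1+\lambda)^2$. Jensen's inequality for the size-biased spectral measure gives $\phi(H)_{kk}\ge\mu_k/(1+(H^2)_{kk}/\mu_k)^2$. Since $(H^2)_{kk}\le\mu_k^2+64K^2$, this is at least $c$ whenever $\mu_-\le\mu_k\le\mu_+$.
\end{remark}

\section{Supplementary Proof B: Explicit Error for Narrow Outputs}

We prove Theorem~\ref{thm:size} by showing that the hidden layer gives each output a preferred axis. Each output then behaves as a Stoner--Wohlfarth particle \cite{SW}, whose jumps can be computed.

\subsection{The Limiting Energy}

Choose coordinates in which the first axis is the minor axis of $\sum_jx_jx_j^\top$. The hidden drives $f_j=(W_1x)_j$ are then independent centered Gaussians with covariance $\frac12\operatorname{diag}(1-\varrho,1+\varrho)$. Let $n_j=f_j/|f_j|$, and let $t_j$ be a unit vector orthogonal to it. Write $(W_2)_{kj}=\sigma w_{kj}/\sqrt n$.

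After we minimize over the hidden layer, the output $z\in\T^d$ of the ground state maximizes
\[
b\cdot z+\sum_{j=1}^n\Big|f_j+\sum_k(W_2)_{kj}z_k\Big|=\sum_j|f_j|+\sum_k\big(b_k+m_k^{(n)}\big)\cdot z_k+Q_n(z).
\]
Here $m_k^{(n)}=\sum_j(W_2)_{kj}n_j$, and the identity defines a convex remainder $Q_n$ on $\R^{2d}$.

For $g\ne0$ we have $0\le|g+h|-|g|-g\cdot h/|g|\le|h|^2/(2|g|)$. So $n$ times the $j$th summand of $Q_n(z)$ is dominated by the integrable variable $\sigma^2|\sum_kw_{kj}z_k|^2/(2|f_j|)$. It converges to $\sigma^2(t_j\cdot\sum_kw_{kj}z_k)^2/(2|f_j|)$. Dominated convergence and the law of large numbers give, in probability,
\[
Q_n(z)\to\tfrac12\sum_kz_k^\top Sz_k,\qquad S=\sigma^2\,\E\big[t_jt_j^\top/|f_j|\big].
\]
By convexity, the convergence is uniform on $\T^d$. By the central limit theorem, the $m_k^{(n)}$ converge in law to independent centered Gaussians $m_k$ with covariance $\sigma^2\E[n_jn_j^\top]$. By Skorokhod's representation theorem, we may assume that both convergences are almost sure, with $b$ independent of them.

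Both $S$ and the covariance $V$ of $h=b_k+m_k$ are diagonal, by reflection symmetry. Integration in polar coordinates gives $S_{11}-S_{22}=a>0$ and $V_{22}=v$, as in \eqref{eq:av}. In the limit, output $k$ therefore maximizes
\begin{equation}\label{eq:SW}
h\cdot\zeta+\tfrac a2\,\zeta_1^2\qquad\text{over }|\zeta|=1 .
\end{equation}

For $h_1\ne0$, the best value at a given $\zeta_2$ is a strictly concave function of $\zeta_2$. The maximizer $\zeta(h)$ is thus unique, and $\zeta_1(h)$ has the sign of $h_1$. For $h_1=0$ and $|h_2|<a$, there are two maximizers, with
\[
\zeta_1=\pm\Theta,\qquad \Theta=\sqrt{(1-h_2^2/a^2)_+}.
\]
The first coordinate of a maximizer is a subgradient of a convex function of $h_1$, so it is nondecreasing in $h_1$. Hence every maximizer has $|\zeta_1|\ge\Theta$, for all $h_1$.

\subsection{True and Missed Response}

Every limit point of the ground-state outputs $z_k^\circ$ maximizes \eqref{eq:SW}. Since $\E[b_{k,1}\mid h]=\tau^2h_1/V_{11}$, dominated convergence gives
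\begin{equation}\label{eq:Rlimit}
R_\perp=\tau^{-2}\,\E[b_{k,1}z^\circ_{k,1}]\ \longrightarrow\ V_{11}^{-1}\,\E[h_1\zeta_1(h)]\in\Big(0,\sqrt{2/(\pi V_{11})}\,\Big].
\end{equation}

Now freeze everything except $b_{k,1}$. Then $z^\circ_{k,1}$ is a nondecreasing function of $b_{k,1}$. By Lemma~\ref{lem:ground}, $\Pi_\perp$ is at least the expected sum of its jumps, each weighted by the $\mathcal N(0,\tau^2)$ density $p_\tau$ at the jump location.

Suppose $\Theta>0$, and let $0<\epsilon<\Theta$. For large $n$, we have $|z^\circ_{k,1}|\ge\Theta-\epsilon$ throughout the interval $|b_{k,1}+m_{k,1}|\le\epsilon$, with opposite signs at its two ends. So $z^\circ_{k,1}$ jumps by at least $2(\Theta-\epsilon)$ in that interval. Fatou's lemma and the independence of $m_{k,1}$ and $h_2$ give
\[
\liminf_n\Pi_\perp\ge2\,\E\big[p_\tau(-m_{k,1})\,\Theta\big]=\sqrt{2/(\pi V_{11})}\;\E\Theta .
\]
Dividing by \eqref{eq:Rlimit} proves the bound, since $h_2\sim\mathcal N(0,v)$.

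\subsection{Numerical Values}

Expanding \eqref{eq:av} in powers of $\varrho$ gives only nonnegative terms, so $a\ge\sigma^2\sqrt\pi\,(\varrho/4+15\varrho^3/128)$. For $\sigma=1$, $\tau=0.1$ and $\varrho=0.6$, this yields $a/\sqrt v\ge u:=0.377$. Using $e^{-Z^2/2}\ge1-Z^2/2$,
\[
\E\Theta\ge\sqrt{\pi/8}\;u\,(1-u^2/8)>0.23 .
\]
As $\varrho\to1$, the integral defining $a$ diverges at $\vartheta=0$ while $v\le\tau^2+\sigma^2$. Hence $\E\Theta\to1$. \qed

\end{document}
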